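# Limits and Design of Two-Facility Mechanisms on a Line under Universal and Stochastic-Dominance Strategy-Proofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two facilities are to be placed on a line, without money, so as to minimize the total distance from $n$ agents to their nearest facilities. Deterministic strategy-proof mechanisms have approximation ratio at least $n-2$. Randomized ones achieve a constant, but their incentive guarantee assumes risk-neutral agents. We study the two standard guarantees that drop this assumption.

For universal strategy-proofness, we show that when $n\ge6$ the optimal ratio lies between $(n-3)/4$ and $n/4+2\ln n+4$. The lower bound holds even with a perfect prediction, provided robustness is bounded. It follows from a structural theorem: on any given profile, a mechanism with bounded ratio almost surely has at most one facility location strictly between the extreme agents.

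For stochastic-dominance strategy-proofness, we show that the optimal ratio is $\Omega(n/\log n)$ and $O(n/\sqrt{\log n})$. The three notions of strategy-proofness therefore have asymptotically different optimal ratios. Under stochastic dominance, a prediction allows consistency $1+\varepsilon$ with robustness that is finite, though exponential in $n/\varepsilon$.

## 1 Introduction

In the facility game, a planner asks agents for their locations and then decides where to build. Each agent wants a facility nearby, while the planner wants the sum of the agents' distances, the social cost, to be small. Reports cannot be verified and no payments are made, so the planner needs a mechanism under which honest reporting is optimal.

For two facilities on a line, the best deterministic approximation ratio is $n-2$ [6, 16], whereas randomization achieves a constant [10, 12]. The constant-ratio mechanisms are strategy-proof *in expectation*: they assume that an agent compares lotteries by expected distance. Two standard notions avoid this assumption.

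- A *universally strategy-proof* mechanism is a lottery over deterministic strategy-proof mechanisms.
- A *stochastic-dominance (SD) strategy-proof* mechanism makes honesty optimal for every attitude to risk.

We ask how much of the benefit of randomization survives under these notions. Our results are the two middle rows below.

| Strategy-proofness | Optimal ratio | Optimal consistency with bounded robustness |
|---|---|---|
| deterministic ($n\ge5$) | $n-2$ [6, 16] | $\Theta(n)$ [9, 18] |
| **universal** ($n\ge 6$) | $n/4\pm O(\log n)$ | $n/4\pm O(\log n)$ |
| **SD** | $\Omega(n/\log n)$ and $O(n/\sqrt{\log n})$ | at most $1+\varepsilon$ for every $\varepsilon>0$ |
| in expectation | between $1.207$ and $11/3$ [12] | at most $11/3$ [12] |

### 1.1 Structure of universally strategy-proof mechanisms

Call a deterministic strategy-proof mechanism *nice* if its ratio is bounded. For $n\ge5$, Fotakis and Tzamos [6] proved that a nice mechanism either has a dictator or always picks the two extreme reports. Lu, Luo and Zhang [9] deduced that it never opens two distinct facilities strictly between the extreme reports.

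These results do not transfer to lotteries, because a lottery with bounded ratio need not contain any nice mechanism. For example, run Mechanism 2 below with an independent parameter $\lambda$ for each unit interval in which the dictator may stand. The ratio is at most $3n$, yet almost every realization has unbounded ratio.

We prove the property of [9] for lotteries with bounded ratio and $n\ge6$ (Theorem 1). The proof does not use the characterization in [6]. It gives the lower bound $(n-3)/4$, which we match up to an additive $O(\log n)$.

### 1.2 Stochastic dominance

A short argument shows that every SD-strategy-proof mechanism has ratio $\Omega(n/\log n)$ (Theorem 3). The bound cannot be raised to $\Omega(n)$, since we construct such a mechanism with ratio $O(n/\sqrt{\log n})$ (Theorems 6 and 7). The construction first obtains the incentive inequalities with a *signed* lottery. It then cancels the negative probabilities by mixing in dictatorial mechanisms with random switching points. A factor $\sqrt{\log n}$ remains between our two bounds.

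### 1.3 Mechanism design with prediction

Xu and Lu [18] asked whether consistency $o(n)$ is compatible with bounded robustness. For deterministic mechanisms the answer is no [9]. We show that it is still no for universally strategy-proof mechanisms (Theorem 2), but yes for SD-strategy-proof ones (Theorem 8).

### 1.4 Related works

Procaccia and Tennenholtz [16] introduced the approximation problem. For strategy-proofness in expectation, Lu, Wang and Zhou [11] proved a lower bound of $1.045$, and Lu, Sun, Wang and Zhu [10] proved an upper bound of $4$. Ma and Peng [12] improved these to $(1+\sqrt2)/2$ and $11/3$. We know of no larger lower bound for the two stronger notions. Aziz, Mackenzie and Suzuki [2] obtain a constant ratio for three facilities, again in expectation.

The SD notion goes back to Gibbard [7] and was studied for one facility by Ehlers, Peters and Storcken [5]. On finite single-peaked domains, unanimous SD-strategy-proof rules are lotteries over deterministic strategy-proof rules [15]. Our results show that this decomposition fails for two facilities. The separation also contrasts with scheduling on $m$ unrelated machines, where universal truthfulness and truthfulness in expectation both give ratio about $m/2$ [1, 17]. With payments, risk-averse agents can be accommodated without loss [4].

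We borrow several ideas. The analysis of holes in image sets, and of groups moved in small steps against a distant agent, comes from [6, 10]. Lemma 6 rests on the uncompromising property of one-facility rules [3, 13]. The hard profile of Theorem 2 and the variable switching points come from [9]. Mechanism 1 adapts cost sharing and profit extraction [8, 14].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. An outcome is a set $F$ of one or two points, and $cost(F,w)=\min_{l\in F}|l-w|$. A location is *served* if it belongs to $F$. The social cost at a profile $\mathbf x$ is $\sum_i cost(F,x_i)$, and its minimum is $OPT(\mathbf x)$. A mechanism has ratio $\gamma$ if its expected social cost is always at most $\gamma\,OPT(\mathbf x)$. A *bounded* ratio is a finite one, which may depend on $n$. We write $(a{:}S,\ b{:}T,\ c{:}U)$ for the profile in which the sets $S,T,U$ report $a,b,c$.

**Definition 1.** A deterministic mechanism $g$ is *strategy-proof* if $cost(g(\mathbf x),x_i)\le cost(g(x_i',\mathbf x_{-i}),x_i)$ for all $\mathbf x,i,x_i'$.

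A randomized mechanism $f$ is *universally strategy-proof* if it draws $\omega$ independently of the reports and runs a deterministic strategy-proof mechanism $f_\omega$. Here $f_\omega(\mathbf x)$ is measurable in $\omega$ for each $\mathbf x$.

It is *SD-strategy-proof* if, for all $\mathbf x,i,x_i'$ and $u\ge0$,
$$\Pr[cost(f(\mathbf x),x_i)\le u]\ \ge\ \Pr[cost(f(x_i',\mathbf x_{-i}),x_i)\le u].$$

Universal strategy-proofness implies the SD notion, which implies strategy-proofness in expectation.

A mechanism with prediction also receives a public predicted profile, and must be strategy-proof in the relevant sense for each prediction. Its *consistency* is its ratio when the prediction is exact. Its *robustness* is its ratio over all predictions.

**Lemma 1** (cf. [10]). *Under a deterministic strategy-proof mechanism, moving agents to $w$ does not increase the cost at $w$. Equivalently, moving agents away from $w$ does not decrease it. For SD-strategy-proof mechanisms the same holds in the sense of stochastic dominance.*

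*Proof.* Move the agents one at a time. Each move to $w$ replaces a misreport by the truth for an agent located at $w$. ∎

Fix a deterministic strategy-proof mechanism and the reports outside a set $U$. The *image set* of $U$ is the closure of the set of facilities that $U$ can obtain by reporting a common location. By Lemma 1, when $U$ reports $c$, the cost at $c$ is the distance from $c$ to the image set. A *hole* is a bounded component of the complement of the image set. If $c$ lies in the open left (right) half of a hole, then the left (right) endpoint of the hole is a facility.

An optimal solution splits the sorted agents into nonempty consecutive *clusters* $A$ (left) and $B$ (right), each assigned to one of its median agents. Their costs $OPT_A$ and $OPT_B$ bound their diameters. Let $C_t$ be the total distance from agent $t$ to the agents of her own cluster. The triangle inequality gives
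$$\frac1n\sum_{t\in N}C_t\le 2\,OPT. \tag{1}$$

## 3 Property of Universally Strategy-Proof Mechanisms

**Theorem 1.** *Let $n\ge6$, let $f$ be universally strategy-proof with bounded ratio, and let $D\subset\mathbb R$ be countable. For almost every $\omega$ there is an agent $j$ such that, for every $\mathbf x\in D^n$,*
$$f_\omega(\mathbf x)\cap(\min\mathbf x,\max\mathbf x)\subseteq\{x_j\}.$$

We may assume $\mathbb Q\subseteq D$. In this section all reports lie in $D$, while facilities may be arbitrary reals. We first prove six lemmas.

**Lemma 2.** *Almost surely, $g=f_\omega$ has the following properties.*

- **(P1)** *If at most two distinct locations are reported, they are all served.*
- **(P2)** *Fix a nonempty $U\subsetneq N$ and the reports outside $U$. For all large $m$, if $U$ reports $2^m$ then the cost at $2^m$ is less than $2^{m-1}$. The same holds for $-2^m$.*

*Proof.* In (P1) we have $OPT=0$, so the social cost is almost surely zero. In (P2), $OPT$ is bounded independently of $m$. Markov's inequality bounds the failure probability by $O(2^{-m})$, and the Borel–Cantelli lemma applies. There are only countably many requirements. ∎

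Fix a strategy-proof $g$ satisfying (P1) and (P2). These assumptions are symmetric under reflection, so Lemmas 3 and 4 also hold in mirror image.

**Lemma 3.** *Let $T,U$ be disjoint nonempty sets, fix all other reports, and let $p\in\mathbb R$. Write $g(y,c)$ for the outcome when $T$ reports $y$ and $U$ reports $c$. Suppose that, whenever $p<y\le c$,*

*(a) $g(y,c)$ has a facility in $(-\infty,p]$, and (b) $y\in g(y,y)$.*

*Then $c\in g(y,c)$ whenever $p<y\le c$.*

*Proof.* By (b), $U$ can obtain $y$. So besides the facility in (a) there is a facility $R(y,c)\in[y,2c-y]$. In particular, no facility lies in $(p,y)$.

*Step 1: if $R(y_0,c)=t<c$, then $R(y,c)=y$ for all $y\in[t,c]$.*

Given $c$, the image set of $T$ contains $t$ and $c$. Suppose it has a hole $(\alpha,\beta)\subseteq[t,c]$. A report $y$ slightly above $\alpha$ then produces the facility $\alpha\in(p,y)$, which is impossible. Hence the image set contains $[t,c]$.

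*Step 2: a threshold.*

Given $y>p$, the image set of $U$ contains $y$ and, by (P2), is unbounded above. Let $M(y)$ be the midpoint between $y$ and the infimum of its points above $y$. Then
$$y<c<M(y)\ \Rightarrow\ R(y,c)=y,\qquad c>M(y)\ \Rightarrow\ R(y,c)>y\text{ and }R(y,c)\ge 2M(y)-y.$$

Suppose the lemma fails at $(y_0,c_0)$. Then $c_0$ lies in a hole of the image set of $U$, with left endpoint $t\ge y_0$. A report $c$ in the left half of this hole gives $R(y_0,c)=t<c$. By Step 1, $R(y_1,c)=y_1$ for some $y_1<c$. Hence $M:=M(y_1)>y_1$.

*Step 3: $M(y)=M$ for all $y\in[y_1,M)$.*

Let $y_1\le y<y'<M(y)$ with $y'-y<y_1-p$. Step 1 gives $R(y',c)=y'$ for all $c\in(y',M(y))$, so $M(y')\ge M(y)$.

If the inequality is strict, take $c\in(M(y),M(y'))$. When $T$ honestly reports $y$, its cost is at least $\min\{2(M(y)-y),\,y-p\}>y'-y$. By reporting $y'$ it obtains a facility at $y'$, contradicting Lemma 1. So $M(y')=M(y)$, and finitely many such steps prove the claim.

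*Step 4: contradiction.*

Take $y\in[y_1,M)$ with $2(M-y)<y-p$, and take $c\in(M,2M-y)$. When $T$ honestly reports $y$, its cost is at least $2(M-y)>c-y$. By (b), reporting $c$ gives it a facility at $c$. This contradicts Lemma 1. ∎

Let $(S,T,U)$ be an ordered partition of $N$ into nonempty sets. Its *profiles* are $(a{:}S,b{:}T,c{:}U)$ with $a<b<c$. The partition is *plain* if the outcome is $\{a,c\}$ at all its profiles, and *active* otherwise. An agent $j$ is *central* if some partition with $T=\{j\}$ is active.

**Lemma 4.**

1. *If $c$ is unserved at $(a{:}S,b{:}T,c{:}U)$ and $a\le p<b$, then at some profile $(a{:}S,b'{:}T,c'{:}U)$ of the same partition the cost at $a$ exceeds $p-a$.*
2. *An active partition has a profile where $a$ is unserved, a profile where $c$ is unserved, and a profile with a facility in $(a,c)$.*
3. *If $j$ is central, every partition with $T=\{j\}$ is active.*

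*Proof.* (1) Otherwise Lemma 3 applies, with (b) supplied by (P1), and shows that $c$ is served.

(2) At some profile $a$ or $c$ is unserved. Part (1) with $p=a$ and its mirror image give the first two claims. An unserved $c$ lies in a hole of the image set of $U$ whose left endpoint is at least $b$. If $U$ reports in the left half of that hole, this endpoint is a facility strictly between the extremes.

(3) If $|S|\ge2$, take a profile where $a$ is unserved and move one agent from $a$ to $c$. By Lemma 1, $a$ stays unserved, so the new partition is active. Symmetrically, we can move an agent from $U$ to $S$. Since $n-1\ge3$, these moves connect all partitions with middle $\{j\}$. ∎

**Lemma 5.** *The middle set of an active partition contains a central agent.*

*Proof.* We may assume that $(S,T,U)$ is active and that no proper subset of $T$ is the middle of an active partition. Suppose $T=T_1\sqcup T_2$ with both parts nonempty. Then all partitions with middle $T_1$ or $T_2$ are plain.

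Take a profile with a facility $y\in(a,c)$. Move $T$ to a point $t_1$ close to $y$, and then move $T_2$ to a slightly larger point $t_2$. By Lemma 1, a facility remains near $y$. So $a$ or $c$ is unserved at $(a{:}S,t_1{:}T_1,t_2{:}T_2,c{:}U)$. By symmetry, assume it is $c$.

Fix $S$ at $a$ and $T_1$ at $t_1$. We check the hypotheses of Lemma 3 for $T_2$ and $U$ with $p=t_1$.

- If $T_2$ and $U$ report the same point, plainness of $(S,T_1,T_2\cup U)$ gives both (a) and (b).
- Otherwise $S$ can join $U$, and it then obtains $t_1$ because $(T_1,T_2,S\cup U)$ is plain. So the cost at $a$ is at most $t_1-a$, which gives (a).

Lemma 3 now shows that $c$ is served, a contradiction. ∎

Next we send one agent $s$ far away. By diagonalization, choose a subsequence of $m$ along which the leftmost facility of $g(2^m,\mathbf x_{-s})$ converges in $[-\infty,\infty]$ for every $\mathbf x_{-s}$. Denote the limit by $G(\mathbf x_{-s})$. By (P2), the cost at any fixed $w$ converges to $|w-G(\mathbf x_{-s})|$. Thus $G$ is a strategy-proof one-facility rule for $N\setminus\{s\}$, and (P1) gives $G(a,\dots,a)=a$.

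**Lemma 6.** *Let $N\setminus\{s\}=P\sqcup Q$ with both parts nonempty, and write $\varphi(a',b')=G(a'{:}P,\,b'{:}Q)$. Consider a profile $(a{:}S,b{:}T,c{:}U)$ with $a<b<c$.*

1. *If $P\cup\{s\}\subseteq S$, $p\ge a$, and the cost at $a$ exceeds $p-a$, then $\varphi(a',b')=b'$ for all $a'<b'\le p$.*
2. *If $Q\cup\{s\}\subseteq U$, $p\le c$, and the cost at $c$ exceeds $c-p$, then $\varphi(a',b')=a'$ for all $p\le a'<b'$.*

*Proof.* We begin with three facts about $G$.

First, $G$ is finite. From an infinite value no agent can reach a finite one, so $G$ would be infinite everywhere.

Second, $G$ lies between the extreme reports. Suppose its value $t$ exceeds the largest report $v$. Move an agent from $x_i<v$ to $v$. The new value $t'$ satisfies $|t'-x_i|\ge t-x_i$ and $|t'-v|\le t-v$, so $t'=t$. Repeating this contradicts $G(v,\dots,v)=v$. The other side is symmetric.

Third, under $\varphi$ the image set of either group is an interval containing the other group's report. Indeed, if it had a hole, some report inside the hole would give a value outside the range of the reports.

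Now consider (1). Moving $s$ from $a$ to $2^m$ does not lower the cost at $a$, so $G$ takes a value $t>p$ at the remaining reports. Move $Q$ to a point close to $t$. By Lemma 1, the value stays above $p$. So the image set of $Q$ given $a$ contains some report $b''>p$, and $\varphi(a,b'')=b''$.

The image set of $P$ given $b''$ is an interval whose closest point to $a$ is $b''$. It therefore has no point below $b''$, and $\varphi(a',b'')=b''$ for all $a'<b''$. Hence the image set of $Q$ given $a'$ contains $[a',b'']$, which proves (1).

In (2), moving $s$ from $c$ to $2^m$ does not lower the cost at $c$. The remaining argument uses only the three facts above, which are symmetric. ∎

**Lemma 7.** *At most one agent is central.*

*Proof.* Suppose $j\ne k$ are central, and choose four further agents $o_1,o_2,o_3,s$. Put $Q_1=\{j,o_1\}$, $Q_2=\{k,o_3\}$ and $P_h=N\setminus(Q_h\cup\{s\})$.

By Lemma 4, the partition $(N\setminus Q_1,\{j\},\{o_1\})$ has a profile where the left location is unserved. The same is true of $(N\setminus Q_2,\{k\},\{o_3\})$. Lemma 6(1) therefore gives a number $p_0$ such that
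$$G(a'{:}P_h,\ b'{:}Q_h)=b'\qquad\text{for all }a'<b'\le p_0\text{ and }h=1,2. \tag{2}$$

Choose $a<b<p<p_0$. By (2), $a$ is unserved at $(a{:}P_1,\ b{:}Q_1,\ c{:}\{s\})$ for some $c=2^m>p$. Move all of $P_1$ except $o_2$ to $c$. Then $a$ is still unserved, now at a profile of the partition $(\{o_2\},Q_1,U)$ with $U\supseteq Q_2\cup\{s\}$.

By the mirror image of Lemma 4(1), this partition has a profile where the cost at $c$ exceeds $c-p$. Lemma 6(2) then gives $G(a'{:}P_2,b'{:}Q_2)=a'$ for all $p\le a'<b'$. This contradicts (2). ∎

*Proof of Theorem 1.* Let $j$ be the central agent, or any agent if there is none. Suppose $g(\mathbf x)$ has a facility $y\ne x_j$ strictly between the extremes, say with $x_j<y$. Let $k$ be a rightmost agent. Move all agents except $j$ and $k$ to a point close to $y$. By Lemma 1, a facility remains in $(x_j,x_k)$.

Hence $(\{j\},N\setminus\{j,k\},\{k\})$ is active. By Lemma 5, some agent other than $j$ is central. This contradicts Lemma 7 or the choice of $j$. ∎

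## 4 Lower Bounds with and without Prediction

**Theorem 2.** *Let $n\ge6$. Every universally strategy-proof mechanism has ratio at least $(n-3)/4$. Every universally strategy-proof mechanism with prediction and bounded robustness has consistency at least $(n-3)/4$.*

*Proof.* Let $\alpha=\lfloor (n-2)/2\rfloor$, $\beta=\lceil (n-2)/2\rceil$ and $\varepsilon=1/n$. Place one agent at $-\beta\varepsilon$, $\alpha$ agents at $0$, $\beta$ agents at $1$, and one agent at $1+\alpha\varepsilon$. Then $OPT\le(n-2)\varepsilon$. If there is a prediction, fix it to be this profile. In either case we may assume a bounded ratio, so Theorem 1 applies.

If $x_j\le0$, no facility lies in $(0,1+\alpha\varepsilon)$, so each agent at $1$ pays at least $\alpha\varepsilon$. If $x_j\ge1$, each agent at $0$ similarly pays at least $\beta\varepsilon$. The social cost is thus almost surely at least $\alpha\beta\varepsilon$, and $\alpha\beta/(n-2)\ge(n-3)/4$. ∎

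**Theorem 3.** *For $n\ge4$, every SD-strategy-proof mechanism has ratio at least $n/(64m+72)$, where $m=\lceil\log_{10/9}(2n^2+2)\rceil$. In particular, its ratio is $\Omega(n/\log n)$.*

*Proof.* Assume the ratio $\gamma$ is at most $n$, and put $\eta=\gamma/n$. Single out an agent $o$ and split the others into groups $S,T$, each of size at least $n/4$. These groups report $a<b$, and we write $d=b-a$. An interval is *hit* if it contains a facility.

Let $w$ be a point at distance $\delta\in(0,d]$ from $\{a,b\}$. We claim that, whatever $o$ reports,
$$\Pr\big[[w-\delta/2,\,w+\delta/2]\text{ is hit}\big]\le 8\eta. \tag{3}$$
By SD-strategy-proofness it suffices to let $o$ report $w$. Then $OPT\le\delta$. If the interval is hit, one facility is at distance at least $\delta/2$ from both groups, and the other is at distance at least $d/2$ from one of them. The social cost is then at least $n\delta/8$, so Markov's inequality gives (3).

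Now fix $o$ at $H=(10/9)^m$. Let $q_T(a,b)$ be the probability of a facility within $d/9$ of $b$, and define $q_S(a,b)$ likewise for $a$. Put $b'=b+d/9$. A facility within $(b'-a)/9$ of $b'$ is within $d/3$ of $b$. By Lemma 1, at $(a,b)$ there is therefore a facility within $d/3$ of $b$ with probability at least $q_T(a,b')$. Applying (3) at $w=b\pm2d/9$ gives
$$q_T(a,b)\ge q_T(a,b+d/9)-16\eta.$$
Symmetrically, $q_S(a,b)\ge q_S(a-d/9,b)-16\eta$.

Iterate each inequality $m$ times from $(0,1)$. We have $q_T(0,H)=1$, because $OPT=0$ there. We also have $q_S(1-H,1)\ge1-36\eta$, because there $OPT\le H$ and a miss costs at least $nH/36$.

So at $(a,b)=(0,1)$, both facilities lie in $[-1/9,10/9]$ with probability at least $1-(32m+36)\eta$. In that event $o$ pays at least $H-2\ge2n^2$, while $OPT\le n$. The event thus has probability at most $1/2$, and $\eta\ge1/(64m+72)$. ∎

## 5 Strategy-Proof Mechanisms

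Mechanisms 1–3 have a dictator $t$. We translate coordinates so that $x_t=0$, and describe an outcome $\{0,Y\}$ by its second facility $Y$. Write $r=\max\mathbf x$ and $\ell=-\min\mathbf x$.

Agents at $0$ pay nothing. In the incentive proofs we consider an agent $i$ at $w>0$, the other side being symmetric. She can benefit only from a facility in $(0,2w)$. Primes denote quantities after her misreport, and $r_0$ is the largest report of the other agents.

### 5.1 An Asymptotically Optimal Universally Strategy-Proof Mechanism

In the first mechanism, the two sides of the dictator bid as groups for the second facility.

> **Mechanism 1.**
> 1. Choose $t$ uniformly at random.
> 2. For $u>0$ let $n_+(u)=|\{i:x_i\ge u\}|$ and $n_-(u)=|\{i:x_i\le-u\}|$. Let $V_\pm=\max_{u>0}u\,n_\pm(u)$.
> 3. If $V_+\ge V_-$, set $\pi=\inf\{u>0:u\,n_+(u)\ge V_-\}$ and $Y=\max\{r,2\pi\}$.
> 4. Otherwise, set $\pi=\inf\{u>0:u\,n_-(u)>V_+\}$ and $Y=-\max\{\ell,2\pi\}$.

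**Theorem 4.** *Mechanism 1 is universally strategy-proof.*

*Proof.* Fix $t$, and suppose a misreport gives $Y'\in(0,2w)$. Then $\pi'<w$. We have $n_+(u)\ge n_+'(u)$ for $u\le w$, and $V_-\le V_-'$. Hence the right side also wins under honest reporting, with $\pi\le\pi'$. It follows that $w\le Y=\max\{w,r_0,2\pi\}\le\max\{w,Y'\}$. ∎

**Theorem 5.** *The ratio of Mechanism 1 is at most $n/4+2\ln n+4$.*

*Proof.* Suppose $t\in A$. The agents of $A$ pay at most $C_t$ in total, and $V_-\le C_t$. If $Y=r$, the agents of $B$ pay at most $|B|\,OPT_B$.

Otherwise, let $\pi_+=\pi$ if the right side wins and $\pi_+=\infty$ if it loses. An agent at $x_i\ge0$ pays at most $\min\{x_i,\pi_+\}$. For $u<\pi_+$ we have $u\,n_+(u)\le C_t$, so $n_+(u)\le\min\{n,\lfloor C_t/u\rfloor\}$. The agents of $B$ therefore pay at most
$$\int_0^{\pi_+}n_+(u)\,du\le(1+\ln n)\,C_t.$$

The case $t\in B$ is symmetric. Averaging over $t$ and using (1), the expected social cost is at most $\big(|A||B|/n+2(2+\ln n)\big)OPT$. Finally, $|A||B|/n\le n/4$. ∎

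### 5.2 A Sublinear SD-Strategy-Proof Mechanism

We combine two ingredients. The first is the dictatorial mechanism of [9] with a uniformly random switching point.

> **Mechanism 2** (dictator $t$).
> 1. Draw $\lambda>0$ with $\Pr[\lambda\le u]=u/(1+u)$.
> 2. Output $Y_\lambda=\max\{r,2\lambda\ell\}$ if $r\ge\lambda\ell$, and $Y_\lambda=-\max\{\ell,2r/\lambda\}$ otherwise.

The rule $Y_1$ is the line version of a mechanism from [10]. Note that $\lambda$ and $1/\lambda$ have the same distribution.

**Lemma 8.** *For every dictator, Mechanism 2 is universally strategy-proof and has ratio at most $3n$. If $r>0$, it outputs $\{0,r\}$ with probability at least $r/(2(r+\ell))$.*

*Proof.* Put $q=\max\{r_0,2\lambda\ell\}$. Whatever agent $i$ reports, a positive $Y_\lambda$ is at least $q$. Her honest cost is at most $(q-w)^+$: either $Y_\lambda=\max\{w,q\}$, or $w\le\lambda\ell\le q/2$. This proves strategy-proofness.

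If $2\lambda\ell\le r$ then $Y_\lambda=r$. For $r>0$ this event has probability $r/(r+2\ell)$, which gives the last claim.

For the ratio, suppose $t\in A$, so that $\ell\le OPT$. Agents of $A$ pay at most $OPT$ each. An agent of $B$ pays at most $OPT$ if $Y_\lambda=r$, and at most $r$ otherwise. Her expected cost is therefore at most $OPT+2\ell\le3\,OPT$. ∎

The second ingredient gives the second facility to a committee member, unless an extreme agent is much farther away. Its output may carry a *mark*, which is an interval used only for bookkeeping. Fix $\Lambda\ge16$ and put $\kappa=1/\ln\Lambda$.

> **Mechanism 3** (dictator $t$, committee $i_1,\dots,i_K$).
>
> Draw $\sigma$ uniformly from $[0,1)$. Let $\rho=\max\{r,\ell\}$. If $\rho=0$, output $Y=0$.
>
> Otherwise let $\theta$ be the element of $\{\Lambda^{\sigma+k}:k\in\mathbb Z\}$ with $\theta/2<\rho\le\Lambda\theta/2$, and let $z=\Lambda\theta/4$. The *holder* is the first committee member with $|x_i|>\theta/2$, and $b$ denotes her report.
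>
> 1. If there is no holder, or if $\min\{r,\ell\}>z$, output $Y=Y_1$.
> 2. Otherwise, if $\rho\le z$ and $b>0$, output $Y=\max\{b,\min\{\theta,\max\{r,2\ell\}\}\}$. If $\rho\le z$ and $b<0$, use the mirror image.
> 3. Otherwise, if $r>z\ge\ell$, let $y=\max\{\theta,b\}$ when $b>0$ and $y=0$ when $b<0$. Output $Y=\max\{r,2z-y\}$. If $b>0$ and $Y>r$, mark $[b,r]$. If $\ell>z\ge r$, use the mirror image.

We always have $\rho\le2z$ and $z\ge4\theta$. A mark on the positive side satisfies $0<b\le y<z<r<Y$.

This rule is not strategy-proof, because in branch 3 the holder can pull $Y$ back towards $r$ by overstating $b$. Marks remove this gain. Define the distance from $w$ to a mark as the distance to its *farther* endpoint. The *virtual cost* at $w$ is the least distance from $w$ to $0$, to $Y$, and to the mark if there is one.

**Lemma 9.** *For fixed $t$, committee and $\sigma$, no agent can lower her virtual cost by misreporting.*

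*Proof.* An *offer* is a positive second facility or a mark on the positive side. An offer *reaches* $v$ if it has a point at or beyond $v$. Put $q=\max\{r_0,2\ell\}$. The following is immediate from the definition.

**(O)** Every offer reaches $\min\{\theta,\max\{r,2\ell\}\}$. Offers from branches 1 and 3 reach $r$.

*Case 1: $\theta'>\theta$.* Only agent $i$ reports beyond $\theta'/2\ge2z$. She is the only possible holder, so there is no mark. By (O), any offer reaches $v=\max\{2z,2\ell\}$. If $w\le v/2$, such an offer is useless. Otherwise $w>z$ and $w>\ell$, so honest reporting gives $w\le Y\le v$.

*Case 2: $\theta'<\theta$ or $\rho'=0$.* Only agent $i$ lies beyond $\theta/2$, and honest reporting gives $Y=\max\{w,2\ell\}$. If her cost is positive, then $\ell>\theta/4$. Hence $\theta'=\theta/\Lambda$ and $\ell'>z'$. The only possible offer is then $Y_1'\ge2\ell$.

In the remaining cases $\theta'=\theta$.

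*Case 3: $w\le\theta/2$.* A useful offer lies below $\theta$. It is therefore not a mark, and (O) gives $q\le Y'<\theta$. Thus $\ell<\theta/2$, and so $r=r_0>\theta/2$. Honest reporting then gives $Y=q$, and $w\le Y\le Y'$.

*Case 4: $w>\theta/2$, and either there is no holder or $\ell>z$.* If there is no holder, then $i$ is not on the committee and the rule is $Y_1$ for both reports. If $\ell>z$, the only possible offer is $Y_1'\ge q$. Her honest cost is at most $(q-w)^+$, because either $Y=Y_1$ or $w\le z<\ell$.

*Case 5: $w>\theta/2$, $\ell\le z$, and $i$ is the holder.* If $r\le z$, then $Y=\max\{w,\min\{\theta,q\}\}$, and every offer reaches $\min\{\theta,q\}$.

If $r>z$, then $Y=r$ or $[w,r]$ is marked, so her virtual cost is at most $r-w$. If this is positive, then $r=r_0>z$. Branch 2 cannot occur after the misreport, so every offer reaches $r_0$.

*Case 6: $w>\theta/2$, $\ell\le z$, and another agent is the holder.* Agent $i$ cannot change the holder. Define $y$ as in branch 3. A misreport can produce only three kinds of offer:

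- (i) a facility $Y'\ge\max\{r_0,2z-y\}$, from branch 1 or 3;
- (ii) if $b>0$, a mark $[b,r']$ containing $y$, with $y<z$ and $r_0\le r'<2z-y$;
- (iii) if $b>0$ and $r_0\le z$, a facility in $J=[\max\{b,\min\{\theta,q\}\},\,y]$, from branch 2.

Suppose first that $r\le z$. If $b<0$, all offers are at least $2z\ge2w$. If $b>0$, the honest $Y$ is the point of $J$ closest to $w$. Offers (i) and (ii) are at distance at least $|w-y|$, because $w,y\le z$.

Suppose next that $r>z$. Then $Y=\max\{w,r_0,2z-y\}$, so (i) is no improvement. If $w\le r_0$, then (iii) is impossible, and any mark (ii) contains the honest mark $[b,r_0]$. If $w>r_0$, then $w>z$. Offers (ii) and (iii) exist only when $y\le z$, and they are at distance at least $w-y\ge(2z-y-w)^+$, which bounds her honest cost. ∎

We now turn virtual costs into real ones. Write $\langle F\rangle$ for the point mass at the outcome $F$. Replace an output $\{0,Y\}$ with mark $[b,r]$ by the signed lottery
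$$\langle\{0,r\}\rangle+\langle\{b,Y\}\rangle-\langle\{b,r\}\rangle, \tag{4}$$
and treat marks on the negative side symmetrically. This lottery has total mass $1$.

Consider the mass that (4) gives to outcomes meeting a closed interval $I$. Recall that $0<b<r<Y$.

- If $0\in I$, the last two terms cancel and the mass is $1$.
- If $0\notin I$ and $b\in I$, the mass is $1$ if $r\in I$ and $0$ otherwise.
- If $0,b\notin I$, the mass is $1$ if $Y\in I$ and $0$ otherwise.

So the mass is $1$ when $I$ contains $0$, $Y$ or all of $[b,r]$, and it is $0$ otherwise. For $I=[w-u,w+u]$, it is exactly the indicator that the virtual cost at $w$ is at most $u$.

> **Mechanism 4** (dictator $t$, committee $i_1,\dots,i_K$).
> 1. Let $\mu$ be the law of the output of Mechanism 3, with marked outputs replaced by (4).
> 2. Let $\nu_k$ be the law of the output of Mechanism 2 with dictator $i_k$.
> 3. Draw the outcome from $\big(\mu+4\kappa\sum_{k=1}^K\nu_k\big)/(1+4\kappa K)$.

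**Theorem 6.** *For every dictator and committee, Mechanism 4 defines a probability distribution and is SD-strategy-proof.*

*Proof.* The total mass is $1$, so we must check nonnegativity. Consider marks on the positive side with holder $i_k$ at $b$. They put negative mass only on $\{b,r\}$. They require $\ell<r$ and $(r+b)/2<z<r$. Since $z$ belongs to a randomly shifted geometric grid of ratio $\Lambda$, their probability is at most
$$\kappa\ln\frac{2r}{r+b}\le\kappa\,\frac{r-b}{r}.$$
By Lemma 8 with the dictator at $b$, the law $\nu_k$ gives $\{b,r\}$ probability at least
$$\frac{r-b}{2(r+\ell)}\ge\frac{r-b}{4r}.$$
So $4\kappa\nu_k$ covers this negative mass. Marks on the negative side are covered by different outcomes of $\nu_k$.

The SD inequalities are linear in the law. The signed law $\mu$ satisfies them by Lemma 9 and the computation after (4). Each $\nu_k$ satisfies them by Lemma 8. The weights do not depend on the reports. ∎

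An agent's expected cost under $\mu$ is her expected virtual cost, which is at most her expected cost at the plain output $\{0,Y\}$. It therefore suffices to bound the cost of Mechanism 3 with marks ignored.

Write $\delta=OPT$ and assume by symmetry that $t\in A$. Let $c\ge0$ be the median of $B$, and put $\Delta=cost(\{0,Y\},c)\le c$. Then
$$\text{social cost of }\{0,Y\}\ \le\ C_t+OPT_B+|B|\Delta. \tag{5}$$
All of $A$ is within $\delta$ of $0$, and $c\le r\le\rho\le c+\delta$. If $c=0$ then $\Delta=0$, so assume $c>0$. Call the scale *good* if $\theta\le c$ and $\rho\le z$. Let $E$ be the event that $\theta\le c$ and the holder belongs to $A$.

**Lemma 10.**

1. *If $Y=Y_1$, then $\Delta\le2\delta$.*
2. *If $c>4\delta$ and no agent of $A$ is the holder, then $\Delta\le2\delta$.*
3. *If the scale is good and the holder is in $B$, then $\Delta\le|b-c|$.*
4. *The outcomes outside $E$ whose scale is not good contribute at most $20\kappa\delta$ to $\mathbb E[\Delta]$.*

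*Proof.* (1) Either $c\le2\delta$, or $r>2\ell$ and $Y_1=r$.

(2) Here $r>2\ell$. Branch 1 is covered by (1). Branch 2 gives $b\le Y\le r$, and branch 3 gives $r\le Y\le2r-b$. The points $b,c,r$ lie in a cluster of diameter at most $\delta$.

(3) Branch 2 applies and gives $b\le Y\le\max\{b,c\}$.

(4) The variable $\ln\theta$ is uniform on $[\ln(2\rho/\Lambda),\ln(2\rho))$. So the scale fails to be good with probability at most $\kappa\ln(2\rho/c)+\kappa\ln2=\kappa\ln(4\rho/c)$.

If $c\le4\delta$, the contribution is at most $c\kappa\ln(4\rho/c)\le4\kappa\rho\le20\kappa\delta$. If $c>4\delta$, the probability is at most $\kappa\ln5$. In that case a holder in $A$ forces $\theta<2\delta<c$, so part (2) applies outside $E$. ∎

**Theorem 7.** *Draw the dictator and the $K$ committee members independently and uniformly from $N$, and run Mechanism 4. The resulting mechanism is SD-strategy-proof, and its ratio is at most*
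$$5+4\Lambda+\frac{2n}{K}+\frac{(20+12K)\,n}{\ln\Lambda}.$$
*For $\Lambda=16\sqrt n$ and $K=\lceil\sqrt{\ln n}\,\rceil$, this is $O(n/\sqrt{\log n})$.*

*Proof.* The draws do not depend on the reports, so Theorem 6 gives SD-strategy-proofness.

Fix $t$ and a value $\theta\le c$, and let $Z=\{i:|x_i|>\theta/2\}$. This set contains at least half of $B$. Hence there is no holder with probability at most $e^{-K|B|/(2n)}$, and otherwise the holder is uniform in $Z$. Also $|Z\cap A|\le2C_t/\theta$ and $c\le\Lambda\theta/2$.

Using Lemma 10, we split $|B|\,\mathbb E[\Delta]$ into four parts.

- The event $E$ contributes at most $|B|\,c\,|Z\cap A|/|Z|\le2\Lambda C_t$.
- A good scale with no holder contributes at most $2\delta|B|e^{-K|B|/(2n)}\le2n\delta/K$.
- A good scale with a holder in $B$ contributes at most $|B|\,OPT_B/|Z|\le2\delta$.
- All other outcomes contribute at most $20n\kappa\delta$.

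By (5) and (1), the expected social cost of Mechanism 3 is at most $(5+4\Lambda+2n/K+20n\kappa)\delta$. By Lemma 8, the laws $\nu_k$ add at most $4\kappa K\cdot3n\delta$. ∎

### 5.3 SD-Strategy-Proofness with Prediction

**Theorem 8.** *For every $n\ge2$ and $\Lambda\ge16$, there is an SD-strategy-proof mechanism with prediction whose consistency is at most $1+32n/\ln\Lambda$ and whose robustness is at most $(\Lambda+1)n$.*

*Proof.* Compute the two optimal clusters of the predicted profile. Run Mechanism 4 with $K=1$, taking the median agent of the left cluster as dictator and the median agent of the right cluster as the committee. Theorem 6 applies for each prediction.

Suppose the prediction is exact. Then $C_t=OPT_A$, the event $E$ never occurs, and $\Delta=0$ whenever the scale is good. By (5), Lemma 10(4) and Lemma 8, the expected social cost is at most $(1+20n\kappa+12n\kappa)\delta$.

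Now let the prediction be arbitrary. If $c\le\Lambda\delta$, then $\Delta\le\Lambda\delta$. Otherwise $\theta/2\ge\rho/\Lambda>\delta$, so no agent of $A$ is the holder, and Lemma 10(2) gives $\Delta\le2\delta$. Each agent thus pays at most $(\Lambda+1)\delta$ in Mechanism 3. Mechanism 2 has ratio at most $3n$, so the mixture has ratio at most $(\Lambda+1)n$. ∎

Taking $\Lambda=\max\{16,e^{32n/\varepsilon}\}$ gives consistency $1+\varepsilon$. Taking $\Lambda=16n$ gives consistency $O(n/\log n)$ with robustness $O(n^2)$.

## 6 Conclusion

A constant ratio for two facilities on a line is impossible if honesty must be optimal for every attitude to risk. Lotteries over deterministic strategy-proof mechanisms improve the deterministic ratio by a factor that tends to $4$, and a prediction does not improve that factor when robustness is bounded. SD-strategy-proof mechanisms are strictly more powerful. They achieve a sublinear ratio and, with a prediction, nearly optimal consistency with finite robustness.

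We have not determined the exact order of the optimal SD ratio between $n/\log n$ and $n/\sqrt{\log n}$. We also do not know whether constant consistency under SD-strategy-proofness requires the exponential robustness of Theorem 8.
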